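\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\avg}{avg}

\title{Pseudorandom Concentrated Measures and the Limits of Clustering in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask whether concentration of measure is enough to cluster high dimensional mixtures whose components are far apart. We show that it is not. We construct pairs of isotropic distributions on the sphere of radius $\sqrt n$ in $\R^n$ that satisfy a dimension-free Poincar\'e inequality, and such that every point of one is nearly orthogonal to every point of the other. No polynomial time algorithm clusters their mixtures better than chance, unless worst case lattice problems are easy for quantum computers. For radial kernels and for statistical queries, we prove unconditional exponential bounds. The main tool enlarges a subtorus of small volume into one that has a dimension-free spectral gap and is still far from filling the space. The same tool shows that concentrated measures need not resemble images of Gaussians: there are measures with a spectral gap that stay at transportation distance $\Omega(\sqrt n)$ from all images of a Gaussian by $o(n^{1/4})$-Lipschitz maps, and others that stay that far from all images by polynomial maps of degree $o(\log n)$.
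\end{abstract}

\section{Introduction}

To recover the components of a mixture from a sample, two kinds of assumptions are needed. Each component should form a single cluster, and distinct components should be far apart. In high dimensions, a natural nonparametric form of the first assumption is concentration of measure. The question we study is what form the second one must take.

We begin with a short account of the known guarantees. The first ones concern components with distinct means. Dasgupta \cite{Dasgupta} used random projections to cluster Gaussians whose centers are at distance $\Omega(\sqrt n)$. Vempala and Wang \cite{VW} removed the dependency on the dimension using PCA, and their approach was extended to log-concave components in \cite{KSV,AM}. Kothari, Steinhardt and Steurer \cite{KSS} later showed that a Poincar\'e inequality is enough to reduce the dependency on the number of components to an arbitrarily small power. Li and Liu \cite{LL} reached a nearly logarithmic separation for translates of a given distribution with that property. The recent solution of the KLS conjecture (see \cite{BKL,BK}) shows that all isotropic log-concave measures satisfy this inequality.

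Components with common means require nonlinear methods. Following El Karoui's work on random kernel matrices \cite{EK}, Cohen-Steiner and De Vitis \cite{CD} described the radial kernel matrices of mixtures under a concentration assumption only. They obtained a spectral algorithm that succeeds as soon as the covariance matrices form an angle of order $n^{-1/6}\log^{5/3}n$, and left open which mixtures can be clustered with positive kernels. Other results based on covariances can be found in \cite{Bakshi,BX}. All these works detect a difference between low order moments. One would like to replace this by a purely geometric condition. Indeed, if two concentrated measures are far apart in the transportation distance, then some Lipschitz function classifies them almost perfectly, and one may hope that a well chosen kernel will find it.

The known lower bounds do not rule this out. Those for Gaussian mixtures \cite{DKS,BRST,GVV} need a growing number of components. Pairs of distributions that are far apart but hard to distinguish appear in the study of adversarial examples \cite{BLPR,DNV} and of generative models \cite{CLLM}, but they do not come with dimension-free concentration. This is the main difficulty: standard hard instances are made of many small pieces, or wind many times around a torus, and concentration tends to forbid both.

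In this paper, we show how to make such instances concentrate while keeping them far apart. We obtain two component mixtures that satisfy all the regularity assumptions used in \cite{CD}: the components are even, isotropic, supported on the sphere of radius $\sqrt n$, and satisfy a Poincar\'e inequality. The distance between their supports is arbitrarily close, in ratio, to $\sqrt{2n}$, which is the largest possible value for even measures. Yet clustering them in polynomial time would break the Learning With Errors problem, and would therefore give a quantum algorithm for worst case lattice problems. To the best of our knowledge, this is the first hardness result for a bounded number of concentrated components at a separation comparable to their radius. We also prove, with no complexity assumption, that there are such mixtures whose two components no radial kernel can tell apart.

Our construction also answers a structural question. Concentration is often justified as a model for data by the fact that Lipschitz images of Gaussians have this property \cite{Seddik}. Standard examples that are not of this form, such as products of exponential laws, become so after a truncation that moves them by a small fraction of their radius. We show that this fails for general measures with a spectral gap, even if Lipschitz maps are replaced by polynomial maps of bounded degree.

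Several ingredients come from earlier work. The fact that functions invariant under a code with large dual distance satisfy an improved Poincar\'e inequality is due to Khot and Naor \cite{KN}, who used it for metric embeddings. Sparse noisy linear equations are a classical source of hard distributions \cite{Alekhnovich,FPV}. The product we use is a torus version of the dual tensor product of codes, see {\it e.g.} \cite{PK}. What is new is the observation that taking this product with a sparse code gives a dimension-free spectral gap whatever the other factor is, provided the sparse code is long enough, together with the consequences we draw from it.

Sections \ref{sec:main} to \ref{sec:lwe} state our results, and the proofs follow in the same order. The constants implicit in $O()$ and $\Omega()$ may depend on the separation parameter $\delta$ introduced below, but never on the dimensions. For a matrix, $\|\cdot\|$ is the operator norm. Transportation distances are denoted by $W_1$ and $W_2$.

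\section{Concentrated measures from codes}\label{sec:main}

A probability measure $\mu$ on $\R^n$ \emph{satisfies a Poincar\'e inequality} if for all smooth functions $f$,
$$
\Var_\mu f\leq O(1)\int\|\nabla f\|^2d\mu .
$$
This implies exponential concentration of Lipschitz functions at scale $O(1)$ \cite{GM}. We say that $\mu$ has \emph{Gaussian concentration with constant $\rho$} if for all $1$-Lipschitz $f$ and all $t>0$,
$$
\mu\{|f-\E_\mu f|\geq t\}\leq 2e^{-t^2/(2\rho^2)} .
$$
This holds for the image of a standard Gaussian, of any dimension, by a $\rho$-Lipschitz map.

Let $S$ be the sphere of radius $\sqrt n$ centered at the origin. Two measures on $S$ are \emph{$\delta$-orthogonal} if $|\langle x,y\rangle|\leq\delta n$ for every $x$ in the support of the first and every $y$ in the support of the second. Their supports are then at distance at least $\sqrt{2(1-\delta)n}$.

Let $\T=\R/2\pi\Z$. For $n=2d$, we embed $\T^d$ in $S$ by the $\sqrt2$-Lipschitz map
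$$
\iota(\theta)=\sqrt2\,(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_d,\sin\theta_d),
$$
and we denote by $\mu_*$ the image of the uniform measure. It is a product of $d$ circles, and it is isotropic.

\subsection{Main result}

Fix $\delta\in(0,1/2)$. Let $\ell$ be an integer and $m$ a multiple of $\ell$. Take three partitions $\Pi_1,\Pi_2,\Pi_3$ of $\{1,\dots,m\}$ into blocks of size $\ell$. There are $r=3m/\ell$ blocks in total, and we let $P$ be the $r\times m$ matrix whose rows are their indicator vectors. Note that $\|P\|^2\leq3\ell$.

Let now $A$ be any $w\times s$ integer matrix, with $w\geq 1$ and $0\leq s\leq w$. We set $d=wm$ and $n=2d$, and view points of $\T^d$ as $w\times m$ arrays. Given $B\in\T^{w\times m}$ and $\sigma\in[0,1]$, we define $\mu_B$ to be the law of $\iota(\Theta)$, where
\begin{equation}\label{eq:def}
\Theta=B+AU+VP+Z .
\end{equation}
Here $U$, $V$ and $Z$ are independent. The arrays $U$ and $V$ are uniform in $\T^{s\times m}$ and $\T^{w\times r}$. The entries of $Z$ are independent $\mathcal N(0,\sigma^2)$ variables, clipped to the interval $[-\delta/8,\delta/8]$. When $s=0$ the term $AU$ is absent, and we set $\|A\|=0$.

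\begin{theorem}\label{thm:main}
There is an $\ell$, depending only on $\delta$, such that for all large enough multiples $m$ of $\ell$ one can choose $P$ so that the following holds for every $\sigma$ and every $A$ with $\|A\|^2\leq m$.
\begin{enumerate}
\item Each $\mu_B$ is even, and has the same moments as $\mu_*$ up to degree $\Omega(m)$. In particular it is isotropic.
\item Each $\mu_B$ satisfies a Poincar\'e inequality. Moreover, for $1$-Lipschitz $f$,
$$
\mu_B\{|f-\E_{\mu_B} f|\geq t\}\leq 8\exp\left(-\Omega\left(\min\left(t^2,\frac{t\sqrt m}{\|A\|}\right)\right)\right).
$$
\item Assume that
\begin{equation}\label{eq:vol}
s\log\frac{40(1+\|A\|)}{\delta}\leq\frac{\delta^2w}{32}.
\end{equation}
If $B_1$ and $B_2$ are independent and uniform, then $\mu_{B_1}$ and $\mu_{B_2}$ are $\delta$-orthogonal with probability $1-e^{-\Omega(n)}$.
\end{enumerate}
Three independent random partitions give such a $P$ with probability tending to $1$.
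\end{theorem}

The columns of $AU$ are uniform in the subtorus $A\T^s$, whose Poincar\'e constant can be as large as $\|A\|^2$. The term $VP$ has only a small fraction of the $d$ degrees of freedom, so that adding it does not fill the space. However, it averages out every function of $U$ that oscillates slowly. The functions that survive have frequencies of norm $\Omega(\sqrt m)$, which compensates for the length of the subtorus. From now on, $P$ is as in the theorem.

\subsection{Comparison with images of Gaussians}

Two simple choices of $A$ already give concentrated measures that are far from all the usual ones. In this subsection $\delta=1/4$, $B=0$, $\sigma=0$ and $s=1$. We write $\mu$ for $\mu_0$, and $G$ for a standard Gaussian vector of arbitrary dimension.

\begin{theorem}\label{thm:gauss}
For $m$ large enough, the following holds.
\begin{enumerate}
\item Let $A=(1,\dots,1)^t$, with $w\leq m$. If $\nu$ has Gaussian concentration with constant $\rho$ and $W_1(\mu,\nu)\leq\sqrt n/20$, then $\rho=\Omega(\sqrt w)$.
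\item Let $A=(1,2,\dots,w)^t$, with $w$ large enough and $w^3\leq m$. If $F$ is a polynomial map of degree $k$ and the law $\nu$ of $F(G)$ satisfies $W_2(\mu,\nu)\leq\sqrt n/500$, then $k=\Omega(\log w)$.
\end{enumerate}
\end{theorem}

In both cases $\mu$ satisfies a Poincar\'e inequality with an absolute constant. Taking $w=m$ in the first part gives $\rho=\Omega(n^{1/4})$. This exponent is optimal: deviations on $S$ are at most $2\sqrt n$, so exponential concentration on $S$ always implies Gaussian concentration with constant $O(n^{1/4})$. At the other extreme, let $w$ tend to infinity very slowly. Then $\mu$ has Gaussian tails for all deviations up to $\sqrt n/w$, and it is still far from every $O(1)$-Lipschitz image of a Gaussian.

Taking $w=\lfloor m^{1/3}\rfloor$ in the second part gives $k=\Omega(\log n)$. The proof only uses that $F$ is stable when a little noise is added to $G$, and it applies to any map with this property (Lemma \ref{lem:stable}).

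\section{Radial kernels and clustering}\label{sec:ker}

The analysis of kernel PCA in \cite{CD} is governed by the Gram matrix of the components,
$$
G_h(i,j)=\int h(\|x-y\|)\,d\mu_i(x)d\mu_j(y),
$$
which must be sufficiently well conditioned. Since the oscillating kernel of \cite{CD} detects more than standard kernels do, one may wonder how far the design of $h$ can go. The next result shows that a single mixture defeats all choices of $h$ at once, positive definite or not.

It also covers \emph{statistical query} algorithms \cite{Kearns}. Such an algorithm adaptively chooses functions $g:\R^n\to[-1,1]$, and receives their expectations up to an adversarial error called the tolerance. We allow it to query each of the two components separately. At the end, it outputs a rule for guessing the component of a new point.

\begin{theorem}\label{thm:ker}
Take $w=1$, $s=0$ and $\sigma=1$. Let $\mu_i=\mu_{B_i}$, with $B_1,B_2$ independent and uniform. These measures are $O(1)$-Lipschitz images of a standard Gaussian, have the same moments up to degree $\Omega(n)$, and are $\delta$-orthogonal with probability $1-e^{-\Omega(n)}$. Moreover there is a $c>0$, depending only on $\delta$, such that for large $n$:
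\begin{enumerate}
\item For all $B_1,B_2$, every Lipschitz $h:\R_+\to\R$ and every $x\in S$,
$$
\left|\int h(\|x-y\|)\,d\mu_1(y)-\int h(\|x-y\|)\,d\mu_2(y)\right|\leq\|h'\|_\infty e^{-cn}.
$$
\item For any algorithm making at most $e^{cn}$ statistical queries with tolerance $e^{-cn}$, with probability $1-e^{-\Omega(n)}$ there are valid answers for which its rule succeeds with probability at most $1/2+e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ker}
For these mixtures, the smallest singular value of $G_h$ is at most $\|h'\|_\infty e^{-cn}$. If $\phi$ is a unit eigenfunction of the kernel operator on $L^2((\mu_1+\mu_2)/2)$, with eigenvalue $\lambda\neq0$, then the means of $\phi$ on the two components differ by at most $\|h'\|_\infty e^{-cn}/|\lambda|$.
\end{corollary}

Hence kernel PCA does not separate the centers of the two components, unless it resolves exponentially small eigenvalues.

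\section{Lattice based hardness}\label{sec:lwe}

Theorem \ref{thm:ker} says nothing about general algorithms. To deal with those, we use the freedom in the choice of $A$, and take it to be the matrix of a Learning With Errors instance.

Let $s$ be large, let $q$ be a prime between $s$ and $2s$, and set $w=s^2$ and $\sigma=s^{-1/4}$. Let $A$ be uniform in $\{0,\dots,q-1\}^{w\times s}$. The \emph{LWE problem} is to decide, given $A$ and $y\in\T^w$, whether $y$ is uniform and independent of $A$, or
$$
y=\frac{2\pi}{q}Au+\sigma G,
$$
with $u$ uniform in $\{0,\dots,q-1\}^s$ and $G$ a standard Gaussian vector. As usual, real numbers are handled with polynomially many bits. The following is a special case of the results in \cite{Regev,PRS}, whose noise parameter is $\alpha=\sigma/\sqrt{2\pi}$ and which require $\alpha q>2\sqrt s$.

\begin{theorem*}
If a polynomial time algorithm solves the LWE problem with advantage $1/\mathrm{poly}(s)$, then there are polynomial time quantum algorithms that approximate the problems {\rm GapSVP} and {\rm SIVP} within a factor $\tilde O(s^{5/4})$ on all lattices of dimension $s$.
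\end{theorem*}

Given $\delta,\gamma\in(0,1/2)$ and $C>0$, let $\mathcal M_n$ be the class of mixtures $(\mu_1+\mu_2)/2$ in $\R^n$ such that:
\begin{itemize}
\item each $\mu_i$ is even, isotropic and supported on $S$;
\item each $\mu_i$ satisfies a Poincar\'e inequality with constant $C$;
\item under each $\mu_i$, a $1$-Lipschitz function deviates from its mean by $t$ or more with probability at most $8e^{-t^2/C}$, for all $t\leq n^{1/2-\gamma}$;
\item $\mu_1$ and $\mu_2$ are $\delta$-orthogonal.
\end{itemize}
The \emph{accuracy} of a partition of a sample into two parts is the fraction of correctly classified points, for the better of the two ways of naming the parts. It is always at least $1/2$. For $N$ points, a random partition has expected accuracy $1/2+\Theta(N^{-1/2})$.

\begin{theorem}\label{thm:lwe}
For every $\delta$ there is a $C$ such that the following holds for every $\gamma$. Suppose that a polynomial time algorithm, given $N=\mathrm{poly}(n)$ independent samples from any mixture in $\mathcal M_n$, returns a partition with expected accuracy at least
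$$
\frac12+\frac1{\sqrt N}+\frac{1}{\mathrm{poly}(n)}.
$$
Then the LWE problem can be solved in polynomial time with advantage $1/\mathrm{poly}(s)$.
\end{theorem}

The proof shows more. If LWE is hard, the sample cannot be distinguished from a sample of the product measure $\mu_*$, even by an algorithm that is given the labels and all the parameters $A,P,B_1,B_2$. The obstacle in these instances is purely computational: two points belong to the same component exactly when the difference of their angles is close to a subtorus determined by $A$ and $P$.

We leave two questions open. First, our lower bounds do not say how many samples are needed to cluster every mixture in $\mathcal M_n$ when running time is ignored. Second, the measures in Theorems \ref{thm:gauss} and \ref{thm:lwe} have Gaussian tails only up to deviations somewhat smaller than $\sqrt n$. We do not know whether Theorem \ref{thm:lwe} holds with Gaussian concentration at all scales, or whether measures with that property are always close to Lipschitz images of Gaussians.

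\section{Proof of Theorem \ref{thm:main}}

For an array of angles $\theta$ of any size, we write
$$
\kappa(\theta)=\avg_j\cos\theta_j,\qquad \|\theta\|_*=\Big(\avg_j|e^{i\theta_j}-1|^2\Big)^{1/2},
$$
the averages being over all entries. The quantity $\|\cdot\|_*$ satisfies the triangle inequality, and $\|\theta\|_*^2=2-2\kappa(\theta)$. On $\T^d$ we have
$$
\langle\iota(\theta),\iota(\theta')\rangle=n\,\kappa(\theta-\theta'),\qquad\|\iota(\theta)-\iota(\theta')\|=\sqrt n\,\|\theta-\theta'\|_* .
$$
We also introduce the two groups
$$
H=\{vP:\ v\in\T^r\}\subset\T^m,\qquad\mathcal G=\{AU+VP\}\subset\T^{w\times m},
$$
where $U$ and $V$ range over all possible values. The group $H$ contains the constant vectors, since the blocks of $\Pi_1$ cover each coordinate once.

\subsection{Choice of $P$}

The second property below will only be used for Theorem \ref{thm:gauss}. We set $\beta=1/100$.

\begin{lemma}\label{lem:code}
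For every large enough $\ell$ there is a $c_\ell>0$ such that three independent uniform partitions have the following properties, with probability tending to $1$ as $m\to\infty$.
\begin{enumerate}
\item Every nonzero $k\in\Z^m$ with $kP^t=0$ has at least $\Delta=\lceil c_\ell m\rceil$ nonzero entries.
\item For every $v\in\T^r$ and $\tau\in\{1,2,3\}$,
$$
\avg_{g,g'\in\Pi_\tau}\|v_g-v_{g'}\|_*^2\leq2\|vP\|_*^2+4\beta^2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Gallager \cite[Chapter 2]{Gallager} proved that for this ensemble and $\ell>3$, the binary code with parity check matrix $P$ has minimum distance at least $c_\ell m$ with probability tending to $1$. Given $k$ as in the first claim, divide it by the gcd of its entries and reduce it modulo $2$. This gives a nonzero codeword whose support is contained in that of $k$, and the first claim follows.

For the second one, we generate each partition by applying a uniform permutation to a fixed one. Fix $v$ and let $M_\tau=\avg_{g\in\Pi_\tau}e^{iv_g}$. Then $\E\,\kappa(vP)=\mathrm{Re}(M_1M_2M_3)$. A transposition in one of the permutations changes $\kappa(vP)$ by at most $4/m$. Revealing the permutations one value at a time, Azuma's inequality gives
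$$
\Prob\left(|\kappa(vP)-\mathrm{Re}(M_1M_2M_3)|>\beta^2/2\right)\leq2e^{-\beta^4m/384}.
$$
Moving each entry of $v$ by at most $\beta^2/12$ changes each of the two terms by at most $\beta^2/4$. It is therefore enough to take a union bound over a grid with $\lceil12\pi/\beta^2\rceil^{3m/\ell}$ points, which is possible for large $\ell$. We get that for all $v$,
$$
|M_\tau|\geq|M_1M_2M_3|\geq\kappa(vP)-\beta^2=1-\|vP\|_*^2/2-\beta^2 .
$$
The left hand side in the second claim equals $2(1-|M_\tau|^2)\leq4(1-|M_\tau|)$, which concludes the proof.
\end{proof}

We fix $\ell\geq12$ large enough for the lemma to hold, and such that
\begin{equation}\label{eq:ell}
\frac3\ell\log\frac{40(1+\sqrt{3\ell})}{\delta}\leq\frac{\delta^2}{32}.
\end{equation}

Let $K$ be a nonzero $w\times m$ integer array with fewer than $\Delta$ nonzero entries. By the lemma $KP^t\neq0$, so $e^{i\langle K,VP\rangle}=e^{i\langle KP^t,V\rangle}$ has mean zero. Hence any $\Delta-1$ entries of $VP$ are independent and uniform, and the same holds for $\Theta$. A monomial of degree less than $\Delta$ in $\iota(\Theta)$ involves fewer than $\Delta$ entries, so it has the same expectation as under $\mu_*$. Finally, adding $\pi$ to the entries of $V$ indexed by $\Pi_1$ preserves the law of $V$ and changes $\iota(\Theta)$ into $-\iota(\Theta)$. This proves the first part of the theorem.

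\subsection{Concentration}

Let $f$ be smooth and $g=f\circ\iota$, so that $\|\nabla g\|\leq\sqrt2\,\|\nabla f\|\circ\iota$. Define
$$
\bar g(U)=\E[g(\Theta)\mid U],
$$
a smooth function on $\T^{s\times m}$. We bound the fluctuations of $g(\Theta)-\bar g(U)$ and of $\bar g(U)$ separately.

A uniform angle is the image of a standard Gaussian by $2\pi$ times its distribution function, which is $\sqrt{2\pi}$-Lipschitz. Hence, conditionally on $U$, the array $\Theta$ is an $L$-Lipschitz image of a standard Gaussian, with $L^2=2\pi\|P\|^2+1=O(1)$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:fibre}
\E\,\Var(g(\Theta)\mid U)\leq L^2\,\E\|\nabla g(\Theta)\|^2 .
\end{equation}

Call a function on $\T^{s\times m}$ \emph{invariant} if it is unchanged by adding $V'P$ to its argument, for every $V'\in\T^{s\times r}$.

\begin{lemma}\label{lem:inv}
The function $\bar g$ is invariant, and every smooth invariant function $\psi$ satisfies
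$$
\Var\,\psi(U)\leq\frac1\Delta\,\E\|\nabla\psi(U)\|^2 .
$$
\end{lemma}

\begin{proof}
We have $A(U+V'P)+VP=AU+(AV'+V)P$, and $AV'+V$ has the same law as $V$. This gives the first claim. The second one is the argument of \cite{KN}. If $\psi$ is invariant, its Fourier coefficient at $K\in\Z^{s\times m}$ vanishes unless $KP^t=0$. By Lemma \ref{lem:code}, any nonzero $K$ of this kind has $\sum K_{ij}^2\geq\Delta$. We conclude by Parseval's identity.
\end{proof}

Since $\nabla\bar g(U)=A^t\,\E[\nabla g(\Theta)\mid U]$, the lemma implies
$$
\Var\,\bar g(U)\leq\frac{\|A\|^2}{\Delta}\,\E\|\nabla g(\Theta)\|^2 .
$$
As $\|A\|^2/\Delta\leq1/c_\ell$, adding this to (\ref{eq:fibre}) proves the Poincar\'e inequality.

Assume now that $f$ is $1$-Lipschitz. By approximation we may still take it smooth. Conditionally on $U$, Gaussian concentration gives
$$
\Prob(|g(\Theta)-\bar g(U)|\geq t/2)\leq2e^{-t^2/(16L^2)} .
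$$
Recall that under a Poincar\'e inequality with constant $1/\Delta$, a $1$-Lipschitz function $\psi$ deviates from its mean by $t$ or more with probability at most $6e^{-t\sqrt\Delta}$ \cite[Section 4.4]{BGL}. The proof of this fact applies the inequality only to exponentials of multiples of $\psi$, and these are invariant when $\psi$ is. As $\bar g$ is invariant and $\sqrt2\|A\|$-Lipschitz,
$$
\Prob(|\bar g(U)-\E\bar g(U)|\geq t/2)\leq6\exp\left(-\frac{t\sqrt\Delta}{2\sqrt2\,\|A\|}\right).
$$
The last two bounds give the second part of the theorem.

\subsection{Separation}

\begin{lemma}\label{lem:sep}
Assume (\ref{eq:vol}). For all $B\in\T^{w\times m}$ outside a set of probability $2e^{-\delta^2d/16}$, we have $|\kappa(B+z+e)|\leq\delta$ for all $z\in\mathcal G$ and all arrays $e$ with entries in $[-\delta/4,\delta/4]$.
\end{lemma}

\begin{proof}
Round each entry of $U$ to a grid with error at most $\delta/(8(1+\|A\|))$. This requires at most $40(1+\|A\|)/\delta$ points on the circle, and moves $AU$ by at most $\delta\sqrt d/8$ in the Euclidean metric. Do the same for $V$, with $\|P\|$ in place of $\|A\|$. We obtain a $\delta\sqrt d/4$-net of $\mathcal G$, which by (\ref{eq:vol}) and (\ref{eq:ell}) has at most $e^{\delta^2d/16}$ points.

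For a fixed $z_0$ and uniform $B$, Hoeffding's inequality gives $|\kappa(B+z_0)|\leq\delta/2$ except with probability $2e^{-\delta^2d/8}$. Take the union bound over the net. As $\kappa$ is $1/\sqrt d$-Lipschitz, passing from the net to $\mathcal G$ and adding $e$ each change its value by at most $\delta/4$.
\end{proof}

If $\iota(\theta)$ and $\iota(\theta')$ are in the supports of $\mu_{B_1}$ and $\mu_{B_2}$, then $\theta-\theta'=B_1-B_2+z+e$ with $z$ and $e$ as above. Applying the lemma to $B=B_1-B_2$ concludes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:gauss}}

\subsection{Measures with Gaussian concentration}

Here $U$ is a row vector in $\T^m$, and every row of $\Theta$ belongs to $U+H$. Let $S_u$ be the support of $\iota(\Theta)$ given $U=u$. The point is that $O(m)$ bits of information about $u$ already confine $\mu$ to sets that are far from each other.

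Call a pair $(u,u')$ \emph{good} if $|\kappa(u-u'+z)|\leq1/4$ for all $z\in H$. By Lemma \ref{lem:sep} with one row and $s=0$, all pairs but a fraction $e^{-\Omega(m)}$ are good. For a good pair, averaging over the rows shows that $S_u$ and $S_{u'}$ are at distance at least $\sqrt{3n/2}$.

Divide $\T^m$ into $63^m$ equal cubes, whose side is less than $1/10$. For a cube $Q$, let $S_Q$ be the union of the sets $S_u$ for $u\in Q$. Changing $u$ within its cube, with $V$ fixed, moves $\iota(\Theta)$ by at most $\sqrt n/10$. So if $Q\times Q'$ contains a good pair, then $S_Q$ and $S_{Q'}$ are at distance at least $\sqrt n$.

Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, with $X=\iota(\Theta)$. By Markov's inequality, $\|X-Y\|>\sqrt n/5$ with probability at most $1/4$. Hence for at least half of the cubes $Q$, this event has probability at most $1/2$ given $U\in Q$. For these cubes, the $\sqrt n/5$-neighborhood $T_Q$ of $S_Q$ satisfies $\nu(T_Q)\geq63^{-m}/2$. The pairs of such cubes cover at least a quarter of $\T^m\times\T^m$, so one of them, say $Q\times Q'$, contains a good pair.

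The distance to $T_Q$ is then a $1$-Lipschitz function that vanishes on $T_Q$ and is at least $3\sqrt n/5$ on $T_{Q'}$. On one of these two sets, it differs from its mean under $\nu$ by at least $3\sqrt n/10$. Therefore
$$
\frac{63^{-m}}2\leq2\exp\left(-\frac{9n}{200\rho^2}\right),
$$
which gives $\rho^2=\Omega(n/m)=\Omega(w)$.

\subsection{Short elements of $\mathcal G$}

We now take $A=(1,2,\dots,w)^t$. An element $z\in\mathcal G$ has rows
$$
z_a=au+v_aP,\qquad a=1,\dots,w,
$$
with $u\in\T^m$ and $v_a\in\T^r$. For $J\subset\{1,\dots,m\}$, define
$$
N_J=\{u\in\T^m:\ |u_j|\leq4\pi/w\ \text{ for all }j\in J\},\qquad T_J=N_J+H .
$$
The next lemma says that if $z$ is moderately small, then half of the entries of its first row are very small, up to an element of $H$.

\begin{lemma}\label{lem:short}
If $z\in\mathcal G$ and $\|z\|_*\leq\beta$, then $z_1\in T_J$ for some $J$ with $|J|\geq m/2$.
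\end{lemma}

\begin{proof}
We use the Fourier analytic form of the linearity test \cite{BLR,BCHKS}. If $f:\Z/p\Z\to\mathbb C$ has modulus one, then
$$
\mathrm{Re}\,\avg_{a,b}f(a)f(b)\overline{f(a+b)}=\sum_\chi|\hat f(\chi)|^2\,\mathrm{Re}\,\hat f(\chi)\leq\max_\chi\mathrm{Re}\,\hat f(\chi).
$$
Hence some character $\chi$ satisfies
\begin{equation}\label{eq:blr}
\avg_a|f(a)-\chi(a)|^2\leq\avg_{a,b}|f(a)f(b)-f(a+b)|^2 .
\end{equation}

Since $z_1\in u+H$, it suffices to show that $u$ can be brought into some $N_J$ by adding elements of $H$. There is a $p$ with $w/2<p\leq w$ and $\|z_p\|_*^2\leq2\beta^2$. We also have $\avg_{a\leq p}\|z_a\|_*^2\leq2\beta^2$. Choose $\zeta\in\T^r$ with $p\zeta=v_p$. Replacing $u$ by $u+\zeta P$ and each $v_a$ by $v_a-a\zeta$ leaves $z$ unchanged, so we may assume that $v_p=0$.

For $a,b\in\{1,\dots,p\}$, let $a\oplus b\in\{1,\dots,p\}$ be their sum modulo $p$. Then $(v_a+v_b-v_{a\oplus b})P$ equals either $z_a+z_b-z_{a\oplus b}$ or $z_a+z_b-z_{a\oplus b}-z_p$. By the triangle inequality,
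$$
\avg_{a,b}\|(v_a+v_b-v_{a\oplus b})P\|_*^2\leq32\beta^2 .
$$
For two blocks $g,g'\in\Pi_\tau$, consider the function $f(a)=e^{i(v_{a,g}-v_{a,g'})}$ on $\Z/p\Z$. By the second part of Lemma \ref{lem:code}, the right hand side of (\ref{eq:blr}) is at most $68\beta^2$ on average over $g$ and $g'$. We can thus fix a block $g_\tau\in\Pi_\tau$ and find angles $\xi_g$, for $g\in\Pi_\tau$, such that
$$
\avg_{a\leq p,\ g\in\Pi_\tau}\|v_{a,g}-v_{a,g_\tau}-a\xi_g\|_*^2\leq68\beta^2\leq(9\beta)^2 .
$$
Do this for $\tau=1,2,3$, and set $u'=u+\xi P$ and $c_a=\sum_\tau v_{a,g_\tau}$. All blocks have the same size, so the $p\times m$ array $(au'_j+c_a)$ is within $27\beta$ of the first $p$ rows of $z$ for $\|\cdot\|_*$. Its own norm is therefore at most $29\beta$.

Some column $j_0$ of this array has norm at most $29\beta$. Let $u''_j=u'_j-u'_{j_0}$. Then $u''\in u+H$, and subtracting column $j_0$ from all the columns gives
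$$
\avg_j\ \avg_{a\leq p}|e^{iau''_j}-1|^2\leq(58\beta)^2<1/2 .
$$
Represent angles in $[-\pi,\pi]$. Summing the geometric series, the inner average is at least $2-2\pi/(p|u''_j|)$, which is at least $1$ when $|u''_j|>4\pi/w$. This can only happen for fewer than half of the indices $j$, which proves the lemma.
\end{proof}

\subsection{Noise stable maps}

Let $\varepsilon=1/500$.

\begin{lemma}\label{lem:stable}
Let $G,G'$ be standard Gaussian vectors with correlation $1-\eta$, where $0<\eta\leq1$. Let $F$ be a measurable map such that $\E\|F(G)-F(G')\|^2\leq\varepsilon^2n$. If the law of $F(G)$ is within $\varepsilon\sqrt n$ of $\mu$ for $W_2$, then $\eta=O(1/\log w)$.
\end{lemma}

\begin{proof}
Add to $G$ and $G'$ one more coordinate, with the same correlation, which $F$ ignores. Using it as a source of randomness, we can realize an optimal coupling. That is, there is a measurable map $z$ with values in $\mathcal G$ such that $z(G)$ has the law of $\Theta$ and $\E\|\iota(z(G))-F(G)\|^2\leq\varepsilon^2n$. By the triangle inequality,
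$$
\E\|z(G)-z(G')\|_*^2\leq9\varepsilon^2\leq\beta^2/2 .
$$
Let $x$ and $x'$ be the first rows of $z(G)$ and $z(G')$. Each of them is uniform in $\T^m$. By Markov's inequality and Lemma \ref{lem:short},
\begin{equation}\label{eq:half}
\frac12\leq\sum_{|J|\geq m/2}\Prob(x-x'\in T_J).
\end{equation}

Fix $J$, let $T=T_J$ and $T'=T+T$, and denote by $|\cdot|$ the uniform probability measure on $\T^m$. The box $N_J+N_J$ is covered by $2^m$ translates of $N_J$, so $|T'|\leq2^m|T|$. Rounding each entry of $v$ to a grid of $w$ points shows that $H$ is covered by $w^r$ cubes of half side $3\pi/w$. Since $r\leq m/4$ and $w$ is large,
$$
|T'|\leq w^r(11/w)^{m/2}\leq(121/w)^{m/4}.
$$
By Gaussian hypercontractivity \cite{Nelson}, a set of Gaussian measure $\alpha$ contains both $G$ and $G'$ with probability at most $\alpha^{2/(2-\eta)}\leq\alpha^{1+\eta/2}$. Now $T$ is symmetric and contains $0$. So if $x-x'\in T$, then $x$ and $x'$ both belong to $y+T'$ for every $y\in x+T$. Integrating over $y$,
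$$
|T|\,\Prob(x-x'\in T)\leq\int\Prob(x\in y+T',\ x'\in y+T')\,dy\leq|T'|^{1+\eta/2}.
$$
Inserting this in (\ref{eq:half}) gives $1/2\leq4^m(121/w)^{\eta m/8}$, and the claim follows.
\end{proof}

Let finally $F$ be as in the second part of the theorem. Then $\E\|F(G)\|^2\leq(1+\varepsilon)^2n\leq2n$, and $k\geq1$ because $\mu$ is isotropic. If $F_j$ denotes the component of degree $j$ in the Hermite expansion of $F$, we have
$$
\E\|F(G)-F(G')\|^2=2\sum_{j\leq k}\big(1-(1-\eta)^j\big)\,\E\|F_j(G)\|^2\leq4k\eta n .
$$
Lemma \ref{lem:stable} applies with $\eta=\varepsilon^2/(4k)$, and gives $k=\Omega(\log w)$.

\section{Proofs for Section \ref{sec:ker}}

Here $n=2m$ and $\Theta=\Theta_0+Z$, with $\Theta_0=B+VP$. We saw in the proof of Theorem \ref{thm:main} that $\Theta$ is an $O(1)$-Lipschitz image of a Gaussian. The claims about moments and orthogonality are part of that theorem. Let
$$
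\lambda_0=\sup_{k\in\Z\setminus\{0\}}|\E\,e^{ikZ_1}| .
$$
The law of $Z_1$ has a nonzero absolutely continuous part. The nontrivial Fourier coefficients of that part are smaller in modulus than its mass, and they tend to $0$. Hence $\lambda_0<1$, and $\lambda_0$ depends only on $\delta$.

\subsection{Radial kernels}

We first consider product functions. The next lemma is a version on the torus of the fact that bounded independence plus noise fools products \cite{HLV}. The proof follows \cite{FK}. Let $D=\lfloor(\Delta-1)/2\rfloor=\Omega(n)$.

\begin{lemma}\label{lem:prod}
Let $f(\theta)=\prod_{j\leq m}f_j(\theta_j)$, where the $f_j:\T\to\mathbb C$ are smooth and $|f_j|\leq1$. Then for every $B$, the expectation of $f(\Theta)$ differs from the uniform average of $f$ by at most $m\lambda_0^D$.
\end{lemma}

\begin{proof}
In the Fourier expansion of $f$, let $g_0$ collect the frequencies with fewer than $D$ nonzero entries. Group the other ones according to the position $k$ of their $D$-th nonzero entry. This gives
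$$
f(\theta)=g_0(\theta)+\sum_{k=1}^mg_k(\theta_1,\dots,\theta_k)\prod_{j>k}f_j(\theta_j),
$$
where $g_k$ is a part of the expansion of $\prod_{j\leq k}f_j$ in which all frequencies have exactly $D$ nonzero entries. In particular $\|g_k\|_2\leq1$ for the uniform measure.

Any $2D$ entries of $\Theta_0$ are independent and uniform, so $\E g_0(\Theta)$ is the uniform average of $f$. For the $k$-th term, we first average over $Z$, whose entries are independent. The product stays bounded by $1$, and $g_k$ is replaced by a function $\tilde g_k$ with $\|\tilde g_k\|_2\leq\lambda_0^D$. The frequencies of $|\tilde g_k|^2$ have at most $2D$ nonzero entries, so $\E|\tilde g_k(\Theta_0)|^2=\|\tilde g_k\|_2^2$. Each of the $m$ terms thus has expectation at most $\lambda_0^D$ in modulus.
\end{proof}

Fix $x\in S$. For every real $t$, the function $\theta\mapsto e^{it\langle x,\iota(\theta)\rangle}$ is a product as above. So the characteristic functions of $\langle x,y\rangle$ under $\mu_1$ and under $\mu_2$ differ by at most $2m\lambda_0^D$ everywhere.

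We may assume that $h(0)=0$ and $\|h'\|_\infty=1$. For $y\in S$ we have $h(\|x-y\|)=\varphi(\langle x,y\rangle)$, where $\varphi(u)=h(\sqrt{2n-2u})$ on $[-n,n]$. This function satisfies
$$
|\varphi|\leq2\sqrt n,\qquad|\varphi(u)-\varphi(u')|\leq\sqrt{2|u-u'|} .
$$
Extend it by reflection to a $4n$-periodic function. Its Fej\'er mean of order $M$ approximates it uniformly within $O(\sqrt{n/M})$, and is a sum of $O(M)$ exponentials with coefficients of modulus at most $2\sqrt n$. The difference to be bounded is therefore
$$
O\left(\sqrt{n/M}+M\sqrt n\,m\lambda_0^D\right).
$$
Choosing $M=\lceil\lambda_0^{-D/2}\rceil$ proves the first part of Theorem \ref{thm:ker}.

\subsection{Statistical queries}

Let $g:\R^n\to[-1,1]$ be measurable. The function $B\mapsto\int g\,d\mu_B$ is obtained from $g\circ\iota$ by multiplying its Fourier coefficient at $k$ by $\E\,e^{i\langle k,VP+Z\rangle}$. For $k\neq0$, this factor vanishes unless $k$ has at least $\Delta$ nonzero entries, and its modulus is then at most $\lambda_0^\Delta$. By Parseval's identity and Chebyshev's inequality,
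$$
\Prob_B\left(\left|\int g\,d\mu_B-\int g\,d\mu_*\right|>e^{-cn}\right)\leq\lambda_0^{2\Delta}e^{2cn}.
$$
Fix the random choices of the algorithm, and answer each query by its expectation under $\mu_*$. The queries, and the final rule $g^*:\R^n\to\{-1,1\}$, are then independent of $B_1$ and $B_2$. Apply the above bound to all these functions and to both components. For small enough $c$, with probability $1-e^{-\Omega(n)}$, all the answers are valid and the means of $g^*$ under $\mu_1$ and $\mu_2$ differ by at most $2e^{-cn}$. The success probability of the rule is at most $1/2$ plus a quarter of that difference. This concludes the proof of Theorem \ref{thm:ker}.

\subsection{Proof of Corollary \ref{cor:ker}}

Let $\psi(x)=\int h(\|x-y\|)\,d(\mu_1-\mu_2)(y)$, so that $|\psi|\leq\|h'\|_\infty e^{-cn}$ on $S$. The entries of $G_h(1,-1)^t$ are the means of $\psi$ on the two components, which gives the first claim. For the second one, with $\mu=(\mu_1+\mu_2)/2$, the symmetry of the kernel gives
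$$
\lambda\int\phi\,d(\mu_1-\mu_2)=\int\phi\,\psi\,d\mu,
$$
and we conclude by the Cauchy--Schwarz inequality.

\section{Proof of Theorem \ref{thm:lwe}}

Let $s,q,w,\sigma$ and $A$ be as in Section \ref{sec:lwe}. We always have $\|A\|^2\leq q^2ws\leq4s^5$. Set $m=\ell s^b$ for an integer $b\geq5$, so that $\|A\|^2\leq m$ and $n=2\ell s^{b+2}$. Then $\sqrt m/\|A\|\geq s^{(b-5)/2}$. We choose $b$, depending on $\gamma$, so that this exceeds $n^{1/2-\gamma}$ for large $s$. Condition (\ref{eq:vol}) also holds for large $s$, as its left hand side is $O(s\log s)$ while $w=s^2$.

Draw $P$, $B_1$ and $B_2$ at random. By Theorem \ref{thm:main}, for a suitable $C$ depending only on $\delta$, the mixture $(\mu_{B_1}+\mu_{B_2})/2$ belongs to $\mathcal M_n$ with probability at least $1/2$, whatever the value of $A$.

We first turn LWE into a problem with many columns and with secrets on the torus.

\begin{lemma}\label{lem:hyb}
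Let $M=\mathrm{poly}(s)$. Suppose that, given $A$, one can distinguish in polynomial time and with advantage $\alpha_0$ between $M$ independent uniform points of $\T^w$ and $M$ independent points of the form $Au+\sigma G$, with $u$ uniform in $\T^s$. Then the LWE problem can be solved in polynomial time with advantage $\alpha_0/M$.
\end{lemma}

\begin{proof}
Given an instance $(A,y)$, add $(2\pi/q)A\xi$ to $y$, with $\xi$ uniform in $[0,1)^s$. A uniform $y$ stays uniform. In the other case, the result is $Au+\sigma G$ with $u$ uniform in $\T^s$. Put this point at a uniformly random position in a list of length $M$. Fill the earlier positions with fresh points of the second kind, which we can generate since we know $A$, and the later ones with uniform points. When we run the distinguisher on this list, the differences of acceptance probabilities for the $M$ positions form a telescopic sum equal to $\alpha_0$.
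\end{proof}

Assume that the clustering algorithm has expected accuracy at least $1/2+N^{-1/2}+\alpha_1$ on $\mathcal M_n$, with $\alpha_1=1/\mathrm{poly}(n)$. We build a distinguisher as in the lemma, for $M=Nm$.

Arrange the $M$ given points as the columns of $N$ arrays $Y_1,\dots,Y_N\in\T^{w\times m}$. Draw $P,B_1,B_2$ as above. Draw also independent uniform labels $l_i\in\{1,2\}$ and independent uniform arrays $V_i\in\T^{w\times r}$. Run the clustering algorithm on the points
$$
x_i=\iota(B_{l_i}+Y_i+V_iP),\qquad i=1,\dots,N,
$$
and accept with probability equal to the accuracy of its output with respect to the labels $l_i$. All this takes time polynomial in $s$.

If the $Y_i$ are uniform, then the $x_i$ are independent of the labels. For a given naming of the parts, the number of correctly classified points is binomial with parameters $N$ and $1/2$. The acceptance probability is therefore at most $1/2+N^{-1/2}/2$.

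In the other case $Y_i=AU_i+\sigma G_i$, and $x_i$ is given by (\ref{eq:def}) except that the noise is not clipped. Clipping would change some entry with probability at most
$$
2Nd\exp\left(-\frac{\delta^2}{128\sigma^2}\right)=e^{-\Omega(\sqrt s)}.
$$
Up to this error in total variation, and conditionally on $A,P,B_1,B_2$, the pairs $(x_i,l_i)$ form a labeled sample of $(\mu_{B_1}+\mu_{B_2})/2$. This mixture is in $\mathcal M_n$ with probability at least $1/2$, and the accuracy is at least $1/2$ in any case. So the acceptance probability is at least
$$
\frac12+\frac12\left(\frac1{\sqrt N}+\alpha_1\right)-e^{-\Omega(\sqrt s)}.
$$
The advantage is thus at least $\alpha_1/3$ for large $s$, and Lemma \ref{lem:hyb} concludes the proof.

\end{document}
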